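\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}
\title{The Regret of Opportunistic Duty Cycling:\\
A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Opportunistic Duty Cycling (ODC) lets a solar powered sensor node choose its
actions by playing a Multi-Arm Bandit (MAB). The main theorem of Zhang
(arXiv:1511.08331) claims an explicit logarithmic bound on its regret. This
claim cannot be proved at full strength. As printed it divides by zero, and
once the zero gap is omitted it is false: ODC has linear regret on an instance
with deterministic rewards. This note proves the same bound, with the same
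constants and for every horizon, under three conditions. Two are used in the
original proof, the third concerns energy storing, and none can be dropped.
The proof applies the Hoeffding inequality once, to the best arm. The inferior
arms need no tail estimate, only linearity of expectation and the inequality
of arithmetic and geometric means.
\end{abstract}

\section{Introduction}
A solar powered sensor node must decide in every time slot whether to receive,
sample or transmit data, or to store energy. Zhang~\cite{zhang} treats these
actions as the arms $a_1,\dots,a_4$ of a bandit whose reward is the Value of
Information (VoI), and proposes the scheme ODC. Theorem~4 of~\cite{zhang}
asserts that, for any exploration parameter $\varepsilon'\ge1$, its regret is
at most
\begin{equation}\label{eq:B}
B=\sum_{j}\Big[\frac{\kappa^2L}{\Delta_j}+2\Delta_j\Big]
  +u^*\Big[\frac{\kappa^2L}{\Delta_4^2}+1\Big].
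\end{equation}
Here $j$ runs over the data arms $1,2,3$, with mean rewards $u_j$ and energy
costs $c_j$, and
\begin{gather*}
u^*=\max_j u_j,\quad \Delta_j=u^*-u_j,\quad \Delta_4=\min_j\Delta_j,\\
\kappa=c_{\max}/c_{\min},\quad L=\varepsilon'\ln n,
\end{gather*}
where $n$ is the number of slots with enough sunlight to run the node. Three
facts stand in the way of a proof.

1) \emph{Zero gap.} The best arm has $\Delta_j=0$, so (\ref{eq:B}) is infinite
as printed and says nothing. We adopt the usual convention that the sum and
the minimum run over $J=\{j\le3:\Delta_j>0\}$, assumed nonempty.

2) \emph{Arm selection.} Regret is measured against the largest mean reward.
ODC ranks the arms by reward per unit cost, and it also favours transmission.

3) \emph{Energy storing.} A node that stores energy learns nothing about the
rewards. A threshold test on its estimates can therefore keep it asleep
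forever.

\textbf{Contributions.}

1) We show that (\ref{eq:B}) is false for ODC, and that no change of constants
repairs it (Proposition~\ref{prop:false}).

2) We give a short proof of (\ref{eq:B}) under three conditions, none of which
can be dropped (Theorem~\ref{thm:main}). This is weaker than the claim
of~\cite{zhang} in its hypotheses, but not in its conclusion.

3) We deduce that a simplified scheme satisfies (\ref{eq:B}) for all means and
costs (Corollary~\ref{cor:all}).

\textbf{Road map.} Section~\ref{sec:motivation} explains why the textbook
argument does not suffice. Section~\ref{sec:model} fixes the model.
Section~\ref{sec:odc} gives the scheme, the conditions and the
counterexamples. Section~\ref{sec:analysis} contains the whole proof of the
bound. Section~\ref{sec:related} discusses earlier work, and
Section~\ref{sec:conclusion} concludes.

\section{Preliminary Observations and Motivation}\label{sec:motivation}
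The proof in~\cite{zhang} follows the analysis of the Upper Confidence Bound
(UCB) policy in~\cite{auer}. That analysis waits until \emph{twice} the
padding of an inferior arm falls below its gap. With equal costs it gives the
leading term $4L/\Delta_j$. The factor $4$ is missing in~\cite{zhang} because
one padding is used where two are needed.

The factor matters. For means $(\frac12,0,0)$ and equal costs, the textbook
argument gives more than $16L$, while $B=6L+\frac52$. So a different argument
is needed even in the most favourable case.

Our starting point is that regret involves only the \emph{expected} number of
pulls. An inferior arm stays competitive only while its total reward lies
above a square-root curve. If the curve is replaced by a tangent line, this
constraint becomes linear and we can take its expectation directly.

\section{System Model and Problem Formulation}\label{sec:model}
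\subsection{Energy and Reward Model}
Fix the energy harvested over a period $T$; the node need not know it in
advance. Call a slot \emph{sunny} if its harvest suffices to run the node. Let
$T'$ be the set of sunny slots and $n=|T'|\ge1$. As in steps 7 and 14 of
Algorithm~1 of~\cite{zhang}, no action drains the battery in a sunny slot.

A \emph{round} is a slot in which the node processes data or stores harvested
energy. Every sunny slot is a round, and the battery may pay for further
rounds. So there are at least $n$ rounds. We number them $t=1,2,\dots$; this
is the action counter $\Psi$ of~\cite{zhang}.

Rewards lie in $[0,1]$. Given the past and the choice of a data arm $a_j$, the
reward has conditional mean $u_j$. The storing arm $a_4$ returns $0$. These
are the hypotheses of the Hoeffding inequality on which the analysis
in~\cite{zhang} rests. Independence is not required. General Markov rewards,
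which the model section of~\cite{zhang} mentions, are not covered.

Let $\varphi_j(t)$ be the number of pulls of $a_j$ in rounds $1,\dots,t$, and
let $G_j(t)$ be their total reward. Write $\varphi_j=\varphi_j(n)$.

\subsection{Regret}
The regret $R$ is the expected reward of the benchmark minus that of the node.
As in Section~V of~\cite{zhang}, the benchmark pulls an arm of mean $u^*$ in
at most $n$ slots. Rewards after round $n$ are nonnegative, so
\begin{equation}\label{eq:decomp}
R\le\sum_{j\in J}\Delta_j\,\E[\varphi_j]+u^*\,\E[\varphi_4].
\end{equation}
If every slot is sunny, the benchmark earns $nu^*$, which is optimal, and
(\ref{eq:decomp}) is an equality.

\section{Opportunistic Duty Cycling}\label{sec:odc}
\subsection{ODC}
The first three rounds pull each data arm once. For $t\ge4$ the \emph{index}
of a data arm is
\begin{equation}\label{eq:index}
U_j(t)=\frac1{c_j}\bigg(\frac{G_j(t-1)}{\varphi_j(t-1)}
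 +\sqrt{\frac{\varepsilon'\ln t}{\varphi_j(t-1)}}\,\bigg).
\end{equation}
The square root is the padding. The node stores energy if all three indices,
\emph{without} padding, are below a threshold $I_d(t)$. The threshold comes
from an adaptive controller called AVA. Otherwise the node pulls a data arm,
and~\cite{zhang} describes this choice in two different ways.

The \emph{printed rule} is given by Equations (10)--(13) and Algorithm~1
of~\cite{zhang}. It greedily fills a knapsack, whose capacity is the remaining
energy, with at most one copy of each arm. Packed arms receive weight $1$,
except that $a_3$ receives weight $2$. An arm of largest weight is pulled.

The \emph{index rule} is the one analysed in Lemma~2 of~\cite{zhang}. It pulls
an arm of largest index.

\subsection{Three Conditions}
Fix an arm $a^*$ of mean $u^*$, with cost $c^*$ and index $U^*(t)$, and put
$\rho=u^*/c^*$. Call round $t$ \emph{pessimistic} if $t\ge4$ and
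$U^*(t)<\rho$.

\begin{itemize}
\item[C1.] For $t\ge4$, a data arm $a_j$ is pulled only if
$U_j(t)\ge U^*(t)$.
\item[C2.] $c_j\rho\ge u_j+\Delta_j/\kappa$ for every $j\in J$.
\item[C3.] The arm $a_4$ is pulled only in pessimistic rounds.
\end{itemize}

The index rule satisfies C1, and the proof of Lemma~2 of~\cite{zhang} starts
from this inequality. The same proof uses C2 tacitly, when it replaces
$c^*/(c_ju^*-c^*u_j)$ by $\kappa/\Delta_j$. C2 holds, for example, whenever
$a^*$ is a cheapest arm, and so whenever the costs are equal.

C3 is not in~\cite{zhang}. It holds if $I_d(t)\le0$ for all $t$. It also holds
for any thresholds $I_d(t)\le\rho$ if the storing test uses the padded
indices.

\subsection{Counterexamples}
\begin{proposition}\label{prop:false}
There is an instance on which ODC has regret linear in $n$, under either rule
and for every threshold sequence, including that of AVA. Moreover, no two of
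C1, C2 and C3 imply sublinear regret.
\end{proposition}
\begin{IEEEproof}
Let $\varepsilon'=1$, let every slot be sunny, and let the initial energy be
at least the sum of all costs. Then all arms always fit into the knapsack, so
the printed rule always selects $a_3$.

(a) Take deterministic rewards $(1,\frac12,\frac12)$ and costs $(4,1,1)$. The
printed rule pulls $a_1$ only once. Under the index rule we always have
$U_3(t)>\frac12$, while $U_1(t)\le\frac12$ once $a_1$ has been pulled at least
$\ln n$ times. In both cases $\varphi_1\le1+\ln n$. Every other action,
storing included, loses at least $\frac12$. Hence
\[
R\ge\tfrac12(n-1-\ln n),\quad\text{whereas}\quad B=128\ln n+3.
\]
In particular $R>B$ for all $n\ge2000$. This proves the first assertion. With
the index rule and $I_d\equiv0$, both C1 and C3 hold.

(b) Keep these rewards, and take unit costs, the printed rule and
$I_d\equiv0$. Then C2 and C3 hold, and $R=(n-1)/2$.

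(c) Take unit costs, the index rule and $I_d\equiv\frac14$, so that C1 and C2
hold. Let $a_1$ return independent fair bits, and let $a_2$ and $a_3$ return
$0$. With probability $\frac12$ the first three rewards are all $0$, and the
node then stores in every later round. Thus
$R\ge u^*\E[\varphi_4]\ge(n-3)/4$.
\end{IEEEproof}

Example (a) does not depend on how the printed rule is read. If the knapsack
may hold many copies of an arm, then $a_1$ is packed only when its index is
largest. If the arm is drawn at random in proportion to the weights $1,1,2$,
then $a_1$ is drawn with probability $\frac14$. The regret is linear in both
cases.

\section{Performance Analysis}\label{sec:analysis}
The only outside result we use is the following.

\emph{The Hoeffding inequality}~\cite{hoeffding}, in the form used
in~\cite{auer}. Suppose $X_1,\dots,X_s$ take values in $[0,1]$ and
$\E[X_i\mid X_1,\dots,X_{i-1}]=\mu$ for each $i$. For $a>0$, their average is
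at most $\mu-a$ with probability at most $e^{-2sa^2}$.

Among the first $n$ rounds, let $F$ count the pessimistic ones, and let $F_j$
count the pessimistic ones in which $a_j$ is pulled.

\begin{lemma}\label{lem:F}
If $n\ge3$ and $\varepsilon'\ge1$, then $\E[F]\le L-1$.
\end{lemma}
\begin{IEEEproof}
Let $X_i$ be the reward of the $i$th pull of $a^*$, or $u^*$ if there is no
such pull. Each pull is decided before its reward is seen, so the Hoeffding
inequality applies with $\mu=u^*$. If round $t$ is pessimistic, then for some
$s\le t$ the average of $X_1,\dots,X_s$ is below
$u^*-\sqrt{\varepsilon'(\ln t)/s}$. This has probability at most
$t\cdot t^{-2\varepsilon'}\le1/t$. Therefore
$\E[F]\le\sum_{t=4}^n1/t\le\ln(n/3)\le L-1$.
\end{IEEEproof}

The next lemma replaces the usual tail estimates for the inferior arms.

\begin{lemma}\label{lem:drift}
Assume C1, C2 and $n\ge3$. Let $j\in J$ and $d=\Delta_j/\kappa$. Then
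\[
d\,\E[\varphi_j]\le L/d+(d+2u_j)\big(1+\E[F_j]\big).
\]
\end{lemma}
\begin{IEEEproof}
Put
\[
Y(t)=(d+2u_j)\,\varphi_j(t)-2G_j(t).
\]
Only pulls of $a_j$ change $Y$. Each adds at most $d+2u_j$, and adds $d$ in
conditional mean. Hence $\E[Y(n)]=d\,\E[\varphi_j]$.

We now bound $Y(n)$ on every sample path. Let $t\le n$ be the last
non-pessimistic round in which $a_j$ is pulled. It exists because the initial
pull is one. Let $s=\varphi_j(t-1)$. If $s\ge1$, then C1 and C2 give
$c_jU_j(t)\ge c_j\rho\ge u_j+d$, so by (\ref{eq:index})
\[
G_j(t-1)\ge s(u_j+d)-\sqrt{Ls}.
\]
This also holds for $s=0$. By the inequality of arithmetic and geometric
means,
\[
Y(t-1)\le2\sqrt{Ls}-ds\le L/d.
\]
Rounds $t,\dots,n$ contain at most $1+F_j$ pulls of $a_j$. So
$Y(n)\le L/d+(d+2u_j)(1+F_j)$, and we take expectations.
\end{IEEEproof}

Let $S=\varphi_4-F_4$ be the number of non-pessimistic rounds, among the first
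$n$, in which the node stores energy.

\begin{theorem}\label{thm:main}
Assume C1 and C2. For every $n\ge1$, every $\varepsilon'\ge1$ and every rule
for storing energy,
\begin{equation}\label{eq:main}
R\le B+u^*\,\E[S].
\end{equation}
If C3 also holds, then $R\le B$.
\end{theorem}
\begin{IEEEproof}
For $n\le2$, (\ref{eq:decomp}) gives $R\le\sum_{j\in J}\Delta_j\le B$. Let
$n\ge3$ and $x=\kappa/\Delta_4$, so that $L\ge1$ and $x\ge1$. Since
$\kappa\ge1\ge u^*$, every $j\in J$ satisfies
\[
\Delta_j+2\kappa u_j\le\kappa(u^*+u_j)
=\kappa\,\frac{(u^*)^2-u_j^2}{\Delta_j}\le xu^*.
\]
Multiplying Lemma~\ref{lem:drift} by $\kappa$ therefore gives
\[
\Delta_j\,\E[\varphi_j]\le\kappa^2L/\Delta_j+xu^*\big(1+\E[F_j]\big).
\]
Insert this and $\varphi_4\le xF_4+S$ into (\ref{eq:decomp}). As $|J|\le2$ and
$F_4+\sum_{j\in J}F_j\le F$, we obtain
\[
R\le\sum_{j\in J}\frac{\kappa^2L}{\Delta_j}
   +xu^*\big(2+\E[F]\big)+u^*\,\E[S].
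\]
By Lemma~\ref{lem:F},
\[
x\big(2+\E[F]\big)\le x(L+1)\le x^2L+1,
\]
where the last step is $(x-1)(xL-1)\ge0$. This proves (\ref{eq:main}).
Finally, C3 gives $S=0$.
\end{IEEEproof}

For $n\ge3$ the proof did not need the terms $2\Delta_j$ of (\ref{eq:B}). The
term $u^*\E[S]$ is unavoidable: when all slots are sunny, (\ref{eq:decomp}) is
an equality and so $R\ge u^*\E[S]$. In that case, under C1 and C2, the regret
is $O(\ln n)$ if and only if $\E[S]$ is. We make no claim about $\E[S]$ for
the thresholds produced by AVA.

\begin{corollary}\label{cor:all}
Let the node work exactly in the sunny slots and, after the initial pulls,
choose a data arm that maximizes $c_jU_j(t)$. Then $R\le B$ for all means and
costs, all $n\ge1$ and all $\varepsilon'\ge1$.
\end{corollary}
\begin{IEEEproof}
This scheme never uses the battery. It is the index rule with all costs
replaced by $1$, so C1--C3 hold for those costs. Theorem~\ref{thm:main} gives
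(\ref{eq:B}) with $\kappa=1$, and $B$ increases with $\kappa$.
\end{IEEEproof}

\section{Related Work}\label{sec:related}
\textbf{Bandits with costs.}
The model, the scheme and the expression (\ref{eq:B}) are from~\cite{zhang}.
The combination of UCB with a greedy knapsack, and the index
(\ref{eq:index}) with $\varepsilon'=2$, appear earlier in the work of
Tran-Thanh et al.~\cite{kube}. There the constraint is a total budget rather
than a number of slots, so reward per unit cost is the right criterion.

\textbf{Analysis of UCB.}
The scheme of Corollary~\ref{cor:all} is the UCB1 policy of Auer, Cesa-Bianchi
and Fischer~\cite{auer} with a general exploration parameter. The
decomposition (\ref{eq:decomp}), the separation of pessimistic rounds and the
union bound in Lemma~\ref{lem:F} are standard~\cite{auer,bubeck}. The standard
proof needs a second tail estimate, for the inferior arm, and loses the factor
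$4$.

It is known that this factor can be removed. Garivier and
Capp\'e~\cite{garivier} use a deviation inequality proved by peeling.
Lattimore and Szepesv\'ari~\cite[Ch.~8]{lattimore} introduce an auxiliary
accuracy parameter and sum tail bounds for both arms. Ren and
Zhang~\cite{ren} treat Gaussian rewards with a fixed horizon through boundary
crossing probabilities. These analyses reach the asymptotically optimal amount
of exploration, which ours does not attempt. Each of them estimates the tails
of the inferior arms. Lemma~\ref{lem:drift} uses no tail estimate, auxiliary
parameter or integral, and it needs only that these arms have nonnegative
rewards with the stated conditional means. This is the sense in which our
proof is simpler.

\textbf{Square-root boundaries.}
Replacing a square-root boundary by a tangent line and then applying Wald's
identity is a device of sequential analysis. Ren and
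Zhang~\cite[Sec.~4]{ren} use it to bound a Brownian stopping time, on the way
to a crossing probability for the best arm. That is the closest argument we
know. Lemma~\ref{lem:drift} applies the device directly to the pull count of
an inferior arm, and charges the pessimistic rounds as overshoot.

\section{Conclusion}\label{sec:conclusion}
The regret bound claimed for ODC is empty as printed and false under the usual
convention on gaps. It holds with its original constants under C1--C3, by one
tail bound and one linear potential. The benchmark, taken from~\cite{zhang},
is active in at most $n$ slots and sees constant mean rewards. Measuring what
a node gains by saving energy for more valuable data would require a model in
which these means vary over time.

\begin{thebibliography}{9}
\bibitem{zhang}
J.~Zhang. Value of information aware opportunistic duty cycling in solar
harvesting sensor networks. arXiv:1511.08331, 2015.

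\bibitem{auer}
P.~Auer, N.~Cesa-Bianchi, and P.~Fischer. Finite-time analysis of the
multiarmed bandit problem. \emph{Machine Learning}, 47:235--256, 2002.

\bibitem{hoeffding}
W.~Hoeffding. Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem{kube}
L.~Tran-Thanh, A.~Chapman, A.~Rogers, and N.~R. Jennings. Knapsack based
optimal policies for budget-limited multi-armed bandits. In \emph{Proceedings
of AAAI}, pages 1134--1140, 2012. arXiv:1204.1909.

\bibitem{bubeck}
S.~Bubeck and N.~Cesa-Bianchi. Regret analysis of stochastic and nonstochastic
multi-armed bandit problems. \emph{Foundations and Trends in Machine
Learning}, 5(1):1--122, 2012.

\bibitem{garivier}
A.~Garivier and O.~Capp\'e. The KL-UCB algorithm for bounded stochastic
bandits and beyond. In \emph{Proceedings of COLT}, 2011. arXiv:1102.2490.

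\bibitem{lattimore}
T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge
University Press, 2020.

\bibitem{ren}
H.~Ren and C.-H. Zhang. On Lai's upper confidence bound in multi-armed
bandits. arXiv:2410.02279, 2024.
\end{thebibliography}
\end{document}
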